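# Adaptivity to Smoothness from a Few Bits of the Maximum in $\mathcal X$-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuum-armed bandits, optimal adaptivity to unknown smoothness is impossible for the cumulative regret, but becomes possible when the maximum $M(f)$ of the reward function is known. We determine *which part* of $M(f)$ is needed. When $M(f)$ is known to lie in an arbitrary set, we prove upper and lower bounds that match up to logarithms and depend only on the distances within this set. At horizon $n$, the best deterministic summary of $M(f)$ is a block of its *middle* binary digits, and withholding a single digit can make all the others useless. With shared randomness, a checksum of $\frac18\log_2 n$ bits gives full adaptivity, and no signal about $M(f)$ with asymptotically less Shannon information can do so. In both cases we find the whole trade-off between bits and regret exponent.

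**Keywords:** continuum-armed bandits, adaptivity, extra-information, minimax rates

## 1. Introduction

A bandit learner must decide when to stop looking for better arms. With a continuum of arms, this decision depends on how narrow an undiscovered peak of the reward function $f$ could be, that is, on the smoothness of $f$. A learner who knows the maximum value $M(f)$ can do without the smoothness, because it can see whether anything is left to find.

**Adaptivity in continuum-armed bandits.** For smoothness $\alpha$ and margin parameter $\beta$ in dimension $d$, the minimax cumulative regret is $n^{1-u}$ up to logarithms, where $u=\alpha/(2\alpha+d-\alpha\beta)$. Locatelli and Carpentier (2018) proved that no strategy attains this rate for all $\alpha$. Hadiji (2019) identified the admissible rates for $\beta=0$. They imply that some class must suffer an extra factor $n^{1/16}$. Similar obstructions hold for higher-order smoothness (Liu et al., 2021), kernels (Liu and Singh, 2023) and multiple optimal arms (Zhu and Nowak, 2020; Ji et al., 2026).

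**Knowing the maximum.** Knowledge of the optimal value was studied for finitely many arms by Bubeck et al. (2013). Locatelli and Carpentier (2018) showed that it restores adaptivity to smoothness. Zhu and Nowak (2020) observed, in their setting, that precision $n^{-1/2}$ is enough, which amounts to $\frac12\log_2n$ bits. To our knowledge, the ground between this precision and no information has not been studied. The learner might know an interval, a list of possible values, or a lattice that contains $M(f)$. Which of these help, and how much must be revealed about $M(f)$? Shufaro et al. (2025) also relate bits to regret, but their bits concern the optimal action in a Bayesian problem. Ours say nothing about where the good arms are.

**Model selection and coding.** Our Meta-Strategy builds on that of Locatelli and Carpentier (2018) and on the elimination test of Pacchiano et al. (2020). Its exploration budget plays the role of the input parameter in Hadiji (2019). Sending only fine digits to a receiver that can find the coarse ones is the binning idea of Wyner and Ziv (1976). Our checksum is a random tree code (see Sahai and Mitter, 2006), with a rate that varies with depth. Our information bound combines the hidden-peak construction of Locatelli and Carpentier (2018) with a chain-rule argument familiar from augmented indexing (see Jayram and Woodruff, 2013).

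### 1.1. Contributions and Outline

Say that a strategy has *price* $\pi$ if it is within a factor $n^{\pi+o(1)}$ of the minimax rate on every class.

- For any set $E$ known to contain $M(f)$, Theorems 1 and 2 express the cost of adaptivity through the distances in $E$. The rates of Hadiji (2019) and the known-maximum rates are the two extreme cases.
- The best price with $\kappa\log_2n$ deterministic bits about $M(f)$ is $(1-4\kappa^2)/16$, for $\kappa\le1/2$. Middle digits attain it. In contrast, knowing every digit except the one at position $\frac3{16}\log_2n$ leaves the price at $1/16$ (Corollary 2).
- Our main results, Theorems 3 and 4, give the optimal number of randomized bits for every price, to first order. For price zero it is $\frac18\log_2n$, a quarter of the deterministic number.

Section 2 gives the setting and a non-adaptive Subroutine. Section 3 treats deterministic information and Section 4 treats random information. All proofs are in the Appendix.

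## 2. Preliminaries

### 2.1. Objective

The horizon $n$ is known. In round $t$ the learner pulls $X_t\in\mathcal X=[0,1]^d$ and observes $f(X_t)+\epsilon_t$. Given the past and $X_t$, the noise is centered and 1-sub-Gaussian, with a law that depends only on $X_t$. Our lower bounds use standard Gaussian noise. The pseudo-regret is
$$R_n=nM(f)-\sum_{t\le n}f(X_t),\qquad M(f)=\sup f .$$

Logarithms are in base 2, and we write $m=\log n$ and $\ell=\lceil m\rceil$. The sup norm is $|\cdot|$ and Lebesgue measure is $\mu$. We write $[w]_j$ for the truncation of $w\in[0,1]$ to its first $j$ binary digits, with $1=0.11\ldots$

### 2.2. Assumptions

We use the classes of Locatelli and Carpentier (2018), with a fixed constant $B\ge1$.

**Definition 1** *Let $\mathcal G(\alpha)$ be the set of measurable $h:\mathcal X\to[0,\infty)$ such that*
$$h(y)\le h(x)+\max\{h(x),|x-y|^\alpha\}\quad\text{for all }x,y.$$
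*For $\alpha>0$ and $\beta\ge0$ with $\alpha\beta\le d$, let $\mathcal P(\alpha,\beta)$ be the set of $f:\mathcal X\to[0,1]$ with $M(f)\ge1/2$, $M(f)-f\in\mathcal G(\alpha)$, and $\mu(M(f)-f\le\varepsilon)\le B\varepsilon^\beta$ for all $\varepsilon>0$.*

The normalization $M(f)\ge1/2$ leaves room below the maximum for the lower bounds. Set
$$u=u(\alpha,\beta)=\frac{\alpha}{2\alpha+d-\alpha\beta}\in(0,1/2].$$
Note that $u(\alpha,0)$ increases from $0$ to $1/2$ as $\alpha$ ranges over $(0,\infty)$. The constants $c,C,n_0$ below depend only on $d$, $B$ and the parameters of the classes involved.

**Definition 2** *A sequence of strategies, together with its extra-information, has* price $\pi$ *if for every $(\alpha,\beta)$ its worst-case expected regret on $\mathcal P(\alpha,\beta)$ is at most $n^{1-u(\alpha,\beta)+\pi+o(1)}$.*

A *deterministic code* of length $b$ maps $M(f)$ to $b$ bits, which the learner receives before playing. A *random code* may also use a seed. The seed is known to the learner and is independent of $f$ and of the noise. Codes may depend on $n$.

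### 2.3. A Subroutine for known smoothness

The Subroutine $\mathtt{SR}(a)$ is that of Locatelli and Carpentier (2018), up to constants. It starts at depth $0$ with the single active cube $\mathcal X$. At depth $j$, put $\eta_j=2^{-ja}$. The Subroutine pulls the center of each active cube $\lceil4\ell\eta_j^{-2}\rceil$ times. It keeps the cubes whose empirical mean is within $3\eta_j$ of the best one, and activates their dyadic children.

**Proposition 1** *For $n\ge n_0$ there is $a\in\{1/\ell,2/\ell,\dots,\ell\}$ with the following property. For every $f\in\mathcal P(\alpha,\beta)$, with probability at least $1-2/n$, the pseudo-regret of the first $t$ pulls of $\mathtt{SR}(a)$ is at most $\ell^2t^{1-u}$ for all $t\le n$.*

This is a version of their Proposition 2 and Lemma 3. We prove it in Appendix A for completeness.

## 3. Adaptivity with a set of possible maxima

In this section the learner is given a set $E\subset[1/2,1]$ that contains $M(f)$. Define
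$$\omega_E(\varepsilon)=\sup\{v-w:\ v,w\in E,\ 0\le v-w\le\varepsilon\}.$$
This is the uncertainty that remains about $M(f)$ once it has been located to within $\varepsilon$.

### 3.1. Description of the Meta-Strategy

A *candidate* is a pair $k=(a_k,u_k)$ with $a_k\in\{1/\ell,2/\ell,\dots,\ell\}$ and $u_k\in\{\frac1{2\ell},\frac2{2\ell},\dots,\frac12\}$. There are $\ell^3$ candidates, and each runs its own copy of $\mathtt{SR}(a_k)$. Let $t_k$ be the number of pulls made so far by $k$, and $\bar Y_{k,t}$ the average of its first $t$ rewards. Candidate $k$ claims that $M(f)$ lies in each of the intervals
$$I_{k,t}=[\bar Y_{k,t}-r_{k,t},\ \bar Y_{k,t}+2r_{k,t}],\qquad r_{k,t}=\ell^2t^{-u_k}.$$
The Meta-Strategy checks these claims against $E$. The most optimistic surviving claim sets the exploration budget of all candidates.

**Algorithm 1** (Meta-Strategy)

*Input:* $n$, the set $E$, and a non-increasing function $H$ with $H(q)\ge n^{1-q}$ on $(0,1/2]$.

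Give one pull to each candidate. Then repeat until $n$ pulls have been made:

1. Set $L=\max_k\max_{t\le t_k}\min I_{k,t}$ and $U_k=\min_{t\le t_k}\max I_{k,t}$.
2. Call $k$ *alive* if some $w\in E$ satisfies $L\le w\le U_k$. If no candidate is alive, finish arbitrarily.
3. Let $\hat u$ be the largest $u_k$ among alive candidates. Call $k$ *eligible* if it is alive and $t_k^{1-u_k}\le H(\hat u)$.
4. Give one pull to an eligible candidate with the smallest $t_k$.

An alive candidate with $u_k=\hat u$ is always eligible, so step 4 is well defined.

### 3.2. Upper and lower bounds

**Theorem 1 (Upper bound for a set)** *Let $1\le R\le n$ and run Algorithm 1 with $H(q)=\max\{R,n^{1-q}\}$. For every $(\alpha,\beta)$, $n\ge n_0$ and $f\in\mathcal P(\alpha,\beta)$ with $M(f)\in E$,*
$$\mathbb E[R_n]\le C\ell^5\big(R+n^{1-u}\big)+2\ell^3\,n\,\omega_E\big(12\ell^2R^{-u/(1-u)}\big).$$

**Theorem 2 (Lower bound for a set)** *Let $0<\alpha<\gamma$, $\gamma\beta\le d$ and $u=u(\alpha,\beta)$. Assume $B\ge B_0(\beta,d)$, a constant that equals $1$ when $\beta=0$. Suppose that a strategy has expected regret at most $R$, with $R\ge 1$, on every $f\in\mathcal P(\gamma,\beta)$ with $M(f)\in E$. Then*
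$$\sup_{f\in\mathcal P(\alpha,\beta),\ M(f)\in E}\mathbb E[R_n]\ \ge\ \frac n6\,\omega_E\big(cR^{-u/(1-u)}\big).$$

The constants do not depend on $E$. For a singleton, $\omega_E=0$ and we recover adaptivity with known maximum. For $E=[1/2,1]$ we recover the term $nR^{-u/(1-u)}$ of Locatelli and Carpentier (2018, Theorem 3) and Hadiji (2019).

We now turn these bounds into prices. For each $n$, let $\mathcal E_n$ be a family of subsets of $[1/2,1]$. The learner is told a set $E\in\mathcal E_n$ containing $M(f)$, and worst cases are taken over all such pairs $(f,E)$. Call $p$ a *scale* of $(\mathcal E_n)$ if, along a subsequence, some member of $\mathcal E_n$ contains two points at distance $n^{-p+o(1)}$. For $\pi\in[0,1/16]$ put
$$p_\pm=\frac{1\pm\sqrt{1-16\pi}}4-\pi .$$

**Corollary 1** *Price $\pi$ is achievable if and only if no scale of $(\mathcal E_n)$ lies in the open interval $(p_-,p_+)$.*

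**Corollary 2 (Digits of the maximum)**

1. *The digits of $M(f)$ at positions $\lfloor p_-m\rfloor+1,\dots,\lceil p_+m\rceil$ allow price $\pi$. Every deterministic code that allows price $\pi$ has length at least $\big(\frac12\sqrt{1-16\pi}-o(1)\big)\log n$, so this block is optimal to first order.*
2. *If the learner knows all the digits of $M(f)$ except the one at position $\lceil3m/16\rceil$, the best price is $1/16$.*
3. *For a set $E$ that does not depend on $n$, the best price is $0$ if $E$ is finite and $1/16$ if $E$ is infinite.*

**Example.** Take $\pi=3/64$, so that $p_-=5/64$ and $p_+=21/64$. The $\frac14\log n$ digits between these positions lower the price from $4/64$ to $3/64$. The first $\frac14\log n$ digits do not achieve this, since they leave the scale $1/4$ inside $(p_-,p_+)$.

### 3.3. Discussion

Only distances of intermediate size are harmful. Suppose the learner has found a plausible maximum $w$, and $w+\Delta$ is also possible. If $\Delta$ is very small, missing a peak of height $\Delta$ costs little. If $\Delta$ is large, such a peak is either wide enough to be found cheaply, or so narrow that the minimax rate of its class allows missing it. The leading digits are thus found by the learner whenever they matter, and the trailing digits do not matter. A good code spends its bits on the digits in between.

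## 4. Adaptivity with a checksum of the maximum

For price zero, Corollary 2 requires $\frac12\log n$ deterministic bits, as many as it takes to write $M(f)$ to precision $n^{-1/2}$. However, Algorithm 1 only needs to reject wrong values. A random code can do this with fewer bits, provided that costly mistakes are rare enough.

### 4.1. Description of the code

Fix $\pi\in[0,1/16]$. For $p\ge0$ and $q\in[0,1/2]$ define
$$\varphi(p,q)=\frac p{1-q+\pi+p},\qquad g(p,q)=\varphi(p,q)-p-\pi .$$
For $s\in[0,1/2]$ let
$$F(s)=\sup\Big\{\sum_{i=1}^rg(p_i,q_i):\ r\ge0,\ \ 0\le p_1<q_1\le p_2<\dots\le p_r<q_r\le s\Big\},$$
and set $\kappa(\pi)=F(1/2)$.

**Proposition 2** *The function $F$ is finite. For $\pi=0$ we have $F(s)=s^2/2$, so $\kappa(0)=1/8$. For $\pi$ close enough to $1/16$ we have $\kappa(\pi)=\frac32-\sqrt{2+4\pi}$.*

Put $b(j)=\lfloor mF(j/m)\rfloor$. For each $1\le j\le m/2$, the code contains $b(j)-b(j-1)$ *checks of depth $j$*. A check of depth $j$ is the parity of a uniformly random subset of the first $j$ digits of $M(f)$. The subsets are independent and form the seed. The length of the code is at most $\kappa(\pi)\log n$.

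For $\pi=0$ the rule is simple: **bit number $i$ is a random parity of the first $\lceil\sqrt{2i\log n}\rceil$ digits of $M(f)$.**

### 4.2. Main results for random information

**Theorem 3 (Upper bound for random codes)** *Let $E$ be the set of $w\in[1/2,1]$ that pass all the checks. Run Algorithm 1 with $H(q)=n^{1-q+\pi}$. For every $(\alpha,\beta)$, $n\ge n_0$ and $f\in\mathcal P(\alpha,\beta)$,*
$$\mathbb E[R_n]\le C\ell^{13}n^{1-u+\pi},$$
*where the expectation includes the seed. In particular, $\frac18\log n$ bits give the minimax rate on all classes at once, up to logarithmic factors.*

The converse covers every signal whose law depends on $f$ only through $M(f)$, including noisy measurements.

**Theorem 4 (Lower bound on information)** *Suppose that before playing, the learner observes $Z\sim\nu_{M(f)}$, where $(\nu_v)$ is any Markov kernel, possibly depending on $n$. Suppose that price $\pi$ is achieved, even if only on the classes with $\beta=0$. Then, for $M$ uniform on $[1/2,1)$ and $Z\sim\nu_M$,*
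$$I(M;Z)\ge(\kappa(\pi)-o(1))\log n .$$

For a random code, $Z$ consists of the seed and the message, and $I(M;Z)$ is at most the length of the code. Hence $\kappa(\pi)\log n$ is the optimal length to first order.

The constant $1/8$ can be read informally as follows. Wrongly accepting the exponent $u$ when the truth is $u-\mathrm du$ inflates the regret by a factor $n^{u\,\mathrm du}$. Making this mistake rare enough takes $u\,\mathrm du\,\log n$ checks at depth $u\log n$, and $\int_0^{1/2}u\,\mathrm du=1/8$.

Randomness also changes the value of short messages. For small $\kappa$, the best price with $\kappa\log n$ bits is $\frac1{16}-\frac34\kappa+\frac14\kappa^2$ for random codes, against $\frac1{16}-\frac14\kappa^2$ for deterministic ones.

Finally, Theorem 4 separates the two kinds of extra-information in Locatelli and Carpentier (2018). The rate exponent $u$ is needed only to precision $1/\log n$ (take $R\asymp n^{1-u}$ in Theorem 1), which is $O(\log\log n)$ bits. An informant who knows only the maximum must send exponentially more.

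## Appendix A. Proof of Proposition 1

Let $h=M(f)-f$. Take a convergent sequence along which $h\to0$. By Definition 1, its limit $x^*$ has $h(x^*)=0$. For large $n$, pick $a$ in the grid with $\max\{\alpha/2,\alpha-1/\ell\}\le a\le\alpha$. Then $h\in\mathcal G(a)$, and $h(y)\le|y-x^*|^a$ for all $y$.

**Step 1: Concentration.** An empirical mean at depth $j$ has error above $\eta_j$ with conditional probability at most $2e^{-2\ell}\le2n^{-2}$. We work on the event that this happens for none of the first $n$ means. It has probability at least $1-2/n$.

**Step 2: Active cubes.** An active cube containing $x^*$ has empirical mean at least $M(f)-2\eta_j$, and no mean exceeds $M(f)+\eta_j$. So this cube is kept, and by induction $x^*$ stays in an active cube. The center of any kept cube therefore has $h\le6\eta_j$, and Definition 1 gives $h\le12\eta_j$ on the whole cube.

It follows that each pull at depth $j$ costs at most $C\eta_j$. By the margin condition, at most $C\eta_j^{-D}$ cubes are active at depth $j$, where $D=d/a-\beta\ge0$.

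**Step 3: Regret.** Depth $j$ costs at most $C\ell\eta_j^{-D-1}$ in total. Split the depths at $\eta=t^{-1/(D+2)}$. The first $t$ pulls cost at most
$$C\ell\eta^{-D-1}+Ct\eta\le C\ell\,t^{1-u(a,\beta)}.$$
Since $u(a,\beta)\ge u-C/\ell$, this is at most $C\ell\,t^{1-u}$, and hence at most $\ell^2t^{1-u}$ for large $n$. ∎

## Appendix B. Proofs of Section 3

### B.1. Analysis of the Meta-Strategy and proof of Theorem 1

Fix $f\in\mathcal P(\alpha,\beta)$ and write $M=M(f)$. We may generate $n$ steps of every copy of the Subroutine in advance, independently of each other and of any seed. Algorithm 1 only decides how much of each trajectory is revealed. In particular, $I_{k,t}$ is defined for all $t\le n$ and does not depend on $E$.

Let $u_*=\lfloor2\ell u\rfloor/(2\ell)$, which is positive for large $n$. Note that $n^{1-u_*}\le\sqrt2\,n^{1-u}$. Define
$$\varepsilon_k=3\ell^2H(u_k)^{-u_*/(1-u_*)},\qquad \Delta_{k,t}=(M-\max I_{k,t})_+,$$
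$$V_{k,t}=t\,\Delta_{k,t}\,\mathbf 1\{E\cap I_{k,t}\cap[M-\varepsilon_k,M]\ne\emptyset\}.$$

**Lemma 1** *If $M\in E$ and $n\ge n_0$, then*
$$\mathbb E[R_n]\le13\ell^5H(u_*)+2\ell^3\,\mathbb E\big[\max V_{k,t}\big],$$
*where the maximum is over candidates with $u_k\ge u_*$ and powers of two $t\le n$.*

**Proof. Step 1: A good event.** Let $*$ be the candidate $(a,u_*)$, with $a$ from Proposition 1. Let $\bar f_{k,t}$ be the average of $f$ over the first $t$ pulls of $k$. Let $\xi$ be the event that the conclusion of Proposition 1 holds for $*$, and that $|\bar Y_{k,t}-\bar f_{k,t}|\le\ell^2t^{-1/2}$ for all $k$ and $t\le n$. By the sub-Gaussian martingale inequality,
$$\mathbb P(\xi^c)\le2/n+2n\ell^3e^{-\ell^4/2}\le3/n .$$
On $\xi$ we have $\min I_{k,t}\le M$ for all $k,t$, and $M\in I_{*,t}$ for all $t$. So at all times $*$ is alive, $\hat u\ge u_*$, and
$$M-L\le3\ell^2t_*^{-u_*}.\tag{1}$$

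**Step 2: The regret of one candidate.** Work on $\xi$ and fix a candidate $j$. If step 4 of the algorithm never selects it, its regret is at most $1$. Otherwise, evaluate all quantities just before its last selection. Since $j$ is alive,
$$\bar f_{j,t_j}\ge U_j-3r_{j,t_j}\ge L-3r_{j,t_j}.$$
Since $j$ is eligible, $t_j^{1-u_j}\le H(\hat u)\le H(u_*)$. Its total regret is thus at most
$$1+3\ell^2H(u_*)+t_j(M-L).\tag{2}$$
If $t_*\ge t_j$, then (1) gives $t_j(M-L)\le3\ell^2n^{1-u_*}$.

**Step 3: The case $t_*<t_j$.** Let $k$ be alive with $u_k=\hat u$. As $j$ was selected, $*$ is not eligible, so $t_*^{1-u_*}>H(u_k)$. By (1), $M-L\le\varepsilon_k$.

Candidate $k$ is eligible, so $t_k\ge t_j$. Let $t$ be the power of two in $(t_j/2,t_j]$. Then $[L,U_k]\subset I_{k,t}$, and this has two consequences. First, $M-L\le\Delta_{k,t}+3r_{k,t}$. Second, if $\Delta_{k,t}>0$, the point of $E$ that keeps $k$ alive lies in $I_{k,t}\cap[M-\varepsilon_k,M]$. So $V_{k,t}=t\Delta_{k,t}$ in all cases, and
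$$t_j(M-L)\le2V_{k,t}+6\ell^2n^{1-u_*}.$$

**Step 4: Summation.** In both cases, (2) is at most $10\ell^2H(u_*)+2\max V_{k,t}$. Sum over the $\ell^3$ candidates and add $n\,\mathbb P(\xi^c)\le3$. ∎

**Proof of Theorem 1.** If $V_{k,t}>0$, some $w\in E$ satisfies $\Delta_{k,t}\le M-w\le\varepsilon_k$. Hence $V_{k,t}\le n\,\omega_E(\varepsilon_k)$. The map $q\mapsto q/(1-q)$ is 4-Lipschitz on $[0,1/2]$, and $R^{2/\ell}\le4$. Since $H(u_k)\ge R$, we get $\varepsilon_k\le12\ell^2R^{-u/(1-u)}$. Now apply Lemma 1. ∎

### B.2. Hiding a peak

Let $\theta_\alpha=1-2^{-1/\alpha}$, which decreases with $\alpha$. The following facts follow directly from Definition 1. The class $\mathcal G(\alpha)$ contains the non-negative constants, and contains $\mathcal G(\gamma)$ for $\gamma\ge\alpha$. It is closed under minima, under adding a non-negative constant, and under multiplying by a constant in $[0,1]$.

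It also contains $h=(\theta_\alpha\operatorname{dist}(\cdot,A))^\alpha$ for every non-empty $A\subset\mathcal X$. Indeed, if $h(y)>2h(x)$, then $\operatorname{dist}(x,A)<2^{-1/\alpha}\operatorname{dist}(y,A)$. This gives $|x-y|\ge\theta_\alpha\operatorname{dist}(y,A)$, and so $h(y)\le|x-y|^\alpha$.

Write $T(Q)$ for the number of pulls in a set $Q$.

**Lemma 2** *Let $f\in\mathcal P(\alpha,0)$, $M(f)\le v\le1$ and $\eta>0$. Let $Q\subset\mathcal X$ be a cube of side $s\ge2\eta^{1/\alpha}/\theta_\alpha$ such that*
$$v-f(x)\le\max\{\eta,(\theta_\alpha|x-z|)^\alpha\}\quad\text{for all }x\in\mathcal X,\ z\in Q.\tag{3}$$
*Then there are $z_1,\dots,z_K\in Q$ such that the functions*
$$f_i=\max\{f,\ v-(\theta_\alpha|\cdot-z_i|)^\alpha\}$$
*lie in $\mathcal P(\alpha,0)$, have maximum $v$, and equal $f$ outside $Q$. Moreover, for every strategy, every $\tau\ge0$ and every event $A\subset\{T(Q)\le\tau\}$,*
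$$\frac1K\sum_{i=1}^K|\mathbb P_{f_i}(A)-\mathbb P_f(A)|\le C\sqrt{\tau s^{-d}\eta^{2+d/\alpha}}.$$

**Proof.** The facts above give $v-f_i\in\mathcal G(\alpha)$. Let the $z_i$ be the centers of $K\ge(\theta_\alpha s/4)^d\eta^{-d/\alpha}$ disjoint open balls of radius $\eta^{1/\alpha}/\theta_\alpha$ inside $Q$. By (3), $f_i=f$ outside the $i$-th ball, and $0\le f_i-f\le\eta$ inside it.

Stop the strategy just before $T(Q)$ would exceed $\tau$. This does not change the probability of $A$ under any reward function. Let $T_i$ count the pulls of the stopped strategy in the $i$-th ball. The Kullback–Leibler divergence between the stopped laws under $f$ and $f_i$ is at most $\eta^2\mathbb E_f[T_i]/2$ nats, and $\sum_iT_i\le\tau$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{\tau\eta^2/(4K)}$. ∎

We will use the cubes $Q_0=[0,1/3]^d$ and $Q_1=[2/3,1]^d$, and the functions
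$$f^w=w-\min\big\{\Delta,\ \tfrac12(\theta_\gamma\operatorname{dist}(\cdot,Q_0))^\gamma\big\},\qquad w\in[1/2,1].\tag{4}$$
For $\Delta$ small enough, depending only on $\gamma$, the function $f^w$ lies in $\mathcal P(\gamma,0)$. It equals $w$ on $Q_0$ and $w-\Delta$ on $Q_1$.

### B.3. Proof of Theorem 2

Take $w<v$ in $E$ with $\Delta=v-w\le cR^{-u/(1-u)}$. In particular $\Delta\le c$, and we will choose $c$ small. It suffices to show that the supremum $S$ in the theorem is at least $n\Delta/6$.

**Step 1: The base function.** If $\beta=0$, take $f=f^w$, $Q=Q_1$ and $\eta=2\Delta$. Then $v-f\le\eta$ everywhere, so (3) holds.

If $\beta>0$, put $\zeta=d/\beta\ge\gamma$ and take
$$f(x)=w-\tfrac12(\theta_\zeta|x|/2)^\zeta,\qquad s=2(2\Delta)^{1/\zeta}/\theta_\zeta,\qquad Q=[s,2s]^d,\qquad\eta=2\cdot4^\zeta\Delta .$$
We have $v-f(x)\le\max\{2\Delta,(\theta_\zeta|x|/2)^\zeta\}$. For $z\in Q$ we also have $|x|/2\le\max\{2s,|x-z|\}$. Since $(2\theta_\zeta s)^\zeta=\eta$ and $(\theta_\zeta|x-z|)^\zeta\le(\theta_\alpha|x-z|)^\alpha$, condition (3) holds. As $\alpha<\zeta$, the side condition of Lemma 2 holds for small $c$. For $\varepsilon\le1$, the $\varepsilon$-optimal sets of $f$ and of each $f_i$ have volume at most
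$$(2/\theta_\zeta)^d(2\varepsilon)^\beta+(2/\theta_\alpha)^d\varepsilon^{d/\alpha}\le B_0\varepsilon^\beta,\qquad B_0=(2^\beta+1)(2/\theta_\zeta)^d .$$

In both cases $f\in\mathcal P(\gamma,\beta)$ and $f_i\in\mathcal P(\alpha,\beta)$. Under $f$, each pull in $Q$ costs at least $\Delta$. Finally, $s^{-d}\eta^{2+d/\alpha}\le C\Delta^{1/u}$.

**Step 2: Change of measure.** Let $R_0=\mathbb E_f[R_n]\le R$ and $\tau=4R_0/\Delta$. Markov's inequality gives $\mathbb P_f(T(Q)\le\tau)\ge3/4$. Also $\tau\Delta^{1/u}\le4c^{(1-u)/u}$. For small $c$, Lemma 2 therefore yields an $i$ with $\mathbb P_{f_i}(T(Q)\le\tau)\ge1/2$.

Under $f_i$, each pull outside $Q$ costs at least $\Delta$. So $S\ge\Delta(n-\tau)/2=n\Delta/2-2R_0$. Since $f\in\mathcal P(\alpha,\beta)$, we also have $S\ge R_0$. Together these give $3S\ge n\Delta/2$. ∎

### B.4. Proofs of Corollaries 1 and 2

We use $\varphi$ and $g$ from Section 4.1. The function $\varphi$ is non-decreasing in each argument, and
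$$u=\varphi(p,q)\iff p=(1-q+\pi)\frac u{1-u};\qquad\varphi(p,q)<q\ \text{ whenever }p<q.\tag{5}$$
With $y=p+\pi$, the inequality $g(p,1/2)>0$ reads $y^2-y/2+\pi<0$. Hence it holds exactly for $p\in(p_-,p_+)$, and $g(p_\pm,1/2)=0$. This interval lies in $(0,1/2)$.

**Proof of Corollary 1.** Suppose that no scale lies in $(p_-,p_+)$. Apply Theorem 1 with $R=n^{1/2+\pi}$, which is at most $n^{1-u+\pi}$. Define $p$ by $u=\varphi(p,1/2)$. The last term of the bound is $n^{1+o(1)}\omega_E(n^{-p+o(1)})$.

- If $p\notin(p_-,p_+)$, then $p\ge u-\pi$, and the bound $\omega_E(\varepsilon)\le\varepsilon$ suffices.
- If $p\in(p_-,p_+)$, the hypothesis gives $\omega_E(n^{-p+o(1)})\le n^{-p_++o(1)}$ uniformly over $E\in\mathcal E_n$. This suffices because $u-\pi\le\varphi(p_+,1/2)-\pi=p_+$.

Conversely, let $p\in(p_-,p_+)$ be a scale and suppose that price $\pi$ is achieved. By continuity, pick $q\in(p,1/2)$ with $g(p,q)>0$. Then pick $u$ with $p+\pi<u<\varphi(p,q)$. Define $\alpha<\gamma$ by $u(\alpha,0)=u$ and $u(\gamma,0)=q$.

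Theorem 2 applies with $R=n^{1-q+\pi+o(1)}$, and $(1-q+\pi)u/(1-u)<p$ by (5). Along a subsequence, the regret on $\mathcal P(\alpha,0)$ is therefore at least $n^{1-p-o(1)}$. Since $p<u-\pi$, this contradicts price $\pi$. ∎

**Proof of Corollary 2.** *Part 1.* We may assume $\pi<1/16$. Consider two numbers that agree on the stated block. If their earlier digits also agree, their distance is at most $n^{-p_+}$. Otherwise it is at least $n^{-p_-}-n^{-p_+}$. So no scale lies in $(p_-,p_+)$.

Now suppose that, along a subsequence, a code has length at most $\kappa m$ with $\kappa<p_+-p_-=\frac12\sqrt{1-16\pi}$. Choose $p_-<p_1<p_2<p_+$ with $p_2-p_1>\kappa$. A grid of step $n^{-p_2}$ in $[1/2,1/2+n^{-p_1}]$ has more points than there are codewords, so two of its points share a codeword. By compactness, the level sets of the code have a scale in $[p_1,p_2]$. Corollary 1 then rules out price $\pi$.

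*Parts 2 and 3.* Price $1/16$ is always achievable, since $(p_-,p_+)$ is then empty. If $\pi=1/16-\delta$ with $\delta>0$, then $y=3/16+\pi$ gives $y^2-y/2+\pi=\delta^2-\delta<0$. So the scale $3/16$ rules out every smaller price.

This scale is present in Part 2, as one sees by flipping the missing digit. An infinite $E$ contains positive distances $\Delta_j\to0$, and the horizons $n_j=\lceil\Delta_j^{-16/3}\rceil$ show that $3/16$ is a scale. A finite $E$ has no positive scale. ∎

## Appendix C. Proofs of Section 4

### C.1. Proof of Proposition 2

For $\pi=0$ and $0\le p<q\le1/2$,
$$p(q-p)\le g(p,q)=\frac{p(q-p)}{1-(q-p)}\le\frac{q^2-p^2}2 .$$
The last inequality reduces to $p+q\le1$. Telescoping gives $F(s)\le s^2/2$, and Riemann sums give equality. Since $g$ decreases with $\pi$, the function $F$ is always finite.

If $p<q$ and $g(p,q)>0$, then $p\in(p_-,p_+)$, and $q>p+\pi$ by (5). For $\pi$ close to $1/16$ we have $p_+-p_-\le\pi$, so any two such intervals $[p,q]$ overlap. Then $\kappa(\pi)=\max_pg(p,1/2)$. With $A=1/2+\pi$, the maximum is attained at $p=\sqrt A-A$ and equals $(1-\sqrt A)^2-\pi=\frac32-\sqrt{2+4\pi}$. ∎

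### C.2. Proof of Theorem 3

We use Lemma 1. Fix $k$ with $u_k\ge u_*$ and a power of two $t\le n$. Condition on the trajectories of all the Subroutines. Then $I=I_{k,t}$ and $\Delta=\Delta_{k,t}$ are fixed, while the seed keeps its law. We may assume $0<\Delta\le\min\{1,\varepsilon_k\}$, since otherwise $V_{k,t}=0$. Put
$$i=\lceil\log(1/\Delta)\rceil,\qquad j=\lfloor u_k\log t\rfloor,\qquad p=i/m,\qquad q=j/m .$$
If $i\ge j$, then $\Delta\le4t^{-u_k}$ and $V_{k,t}\le4n^{1-u_*}$. Assume from now on that $i<j$.

**Step 1: The probability of being misled.** The interval $I$ has length at most $3\ell^22^{-j}$. So the points of $I\cap[1/2,1]$ have at most $5\ell^2$ distinct prefixes of length $j$.

Each such point is at distance at least $2^{-i}$ from $M$. For every $h>i$, its first $h$ digits therefore differ from those of $M$. Hence a given prefix passes each check of depth $h\in(i,j]$ with probability $1/2$, independently.

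Since $F(q)\ge F(p)+g(p,q)$, the number of these checks is $b(j)-b(i)\ge mg(p,q)-1$. So $E$ meets $I$ with probability at most $10\ell^2n^{-g(p,q)}$. As $\Delta\le2n^{-p}$,
$$\mathbb E[V_{k,t}\mid\text{trajectories}]\le20\ell^2\,t\,n^{\pi-\varphi(p,q)}.\tag{6}$$

**Step 2: The exponent.** Let $p_k=(1-u_k+\pi)u_*/(1-u_*)$. Then $\varepsilon_k=3\ell^2n^{-p_k}$, and $\varphi(p_k,u_k)=u_*$ by (5). Writing $t=n^\sigma$, we have
$$p\ge p_k-\frac{\log(3\ell^2)}m,\qquad q\ge u_k-\frac{1-\sigma}2-\frac1m .$$
Because $1-q+\pi\ge1/2$ on the domain of $\varphi$, we have $0\le\partial_p\varphi\le2$ and $0\le\partial_q\varphi\le1/2$. Therefore
$$\varphi(p,q)\ge u_*-\frac{2\log(3\ell^2)}m-\frac{1-\sigma}4-\frac1{2m}.$$
Since $\sigma+(1-\sigma)/4\le1$, the right side of (6) is at most $260\,\ell^6n^{1-u_*+\pi}$.

**Step 3: Summation.** Bound the maximum in Lemma 1 by a sum over at most $\ell^3(\ell+1)$ pairs $(k,t)$, and use $n^{1-u_*}\le\sqrt2\,n^{1-u}$. ∎

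### C.3. Proof of Theorem 4

Fix $0\le p<q\le1/2$ with $g(p,q)>0$. Then $p>0$, and $p+\pi<\varphi(p,q)<q$ by (5). Let $i=\lfloor pm\rfloor$ and $j=\lfloor qm\rfloor$. We will show that
$$I([M]_j;Z)-I([M]_i;Z)\ge(g(p,q)-o(1))\,m.\tag{7}$$
The sequence $I([M]_h;Z)$ is non-negative, non-decreasing in $h$, and bounded by $I(M;Z)$. So (7) can be summed over any finite family of such intervals with disjoint interiors. Taking the supremum over families proves the theorem.

**Step 1: A test built from the strategy.** Put $\Delta=2^{-i}\asymp n^{-p}$ and $\rho=2^{-j}\asymp n^{-q}$. Fix $\delta>0$ with $\varphi(p,q)<q-2\delta$. Define $\alpha<\gamma$ and $\tau$ by
$$u(\gamma,0)=q-\delta,\qquad u(\alpha,0)=u_1:=\frac p{1-q+\pi+p+3\delta},\qquad\tau=\frac{n^{1-q+\pi+2\delta}}\Delta .$$
Since $2+d/\gamma=1/(q-\delta)$ and $2+d/\alpha=1/u_1$, we have
$$n\rho^{2+d/\gamma}\to0,\qquad\tau\Delta^{2+d/\alpha}=O(n^{-\delta}),\qquad\tau=o(n).\tag{8}$$

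For each possible value $z$ of the signal, the learner's strategy given $z$ can be run on any reward function. Let $A(z)$ be the set of multiples $w$ of $\rho$ in $[1/2,1)$ such that this strategy, run on the function $f^w$ of (4), satisfies
$$\mathbb P(T(Q_1)\le\tau)\ge1/2 .$$
These are the values at which the learner is willing to stop exploring. All $o(1)$ terms below are uniform in $v$ and $w$.

**Step 2: The true prefix is accepted.** Fix $v\in[1/2,1)$, let $w=[v]_j$, and draw $Z\sim\nu_v$. For $x\in\mathcal X$ and $y\in Q_0$,
$$v-f^w(x)\le\rho+\tfrac12(\theta_\gamma|x-y|)^\gamma\le\max\{2\rho,(\theta_\gamma|x-y|)^\gamma\}.$$
So Lemma 2 applies to $f^w$ with smoothness $\gamma$, cube $Q_0$ and $\eta=2\rho$. It produces functions in $\mathcal P(\gamma,0)$ with maximum exactly $v$, so $\nu_v$ is the correct law of the signal for each of them.

On these functions the expected regret is at most $n^{1-q+\delta+\pi+o(1)}$, and each pull in $Q_1$ costs at least $\Delta$. By Markov's inequality, the event $T(Q_1)>\tau$ has probability at most $n^{-\delta+o(1)}$.

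Now use the last bound of Lemma 2 for each value of $Z$, with $n$ in place of $\tau$. By (8), the event $T(Q_1)>\tau$ also has probability $o(1)$ when the strategy runs on $f^w$ with $Z\sim\nu_v$. This probability is at least $\frac12\nu_v(w\notin A(Z))$. Hence
$$\nu_v\big([v]_j\in A(Z)\big)=1-o(1).\tag{9}$$

**Step 3: Lower values are rarely accepted.** Let $w\ge1/2$ be a multiple of $\rho$ with $0<v-w\le\Delta$. Then $v-f^w\le2\Delta$ everywhere. Apply Lemma 2 to $f^w$ with smoothness $\alpha$, cube $Q_1$ and $\eta=2\Delta$. It produces functions in $\mathcal P(\alpha,0)$ with maximum $v$.

Fix $z$ with $w\in A(z)$. By (8), for large $n$ the event $T(Q_1)\le\tau$ has probability at least $1/4$ on average over these functions. On this event the regret is at least $(v-w)n/2$. Integrating over $z\sim\nu_v$ and using price $\pi$, we get
$$\nu_v\big(w\in A(Z)\big)\le\frac{n^{\pi-u_1+o(1)}}{v-w}.\tag{10}$$

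**Step 4: A short list.** Let $N$ be the number of $w\in A(Z)$ with $[M]_i\le w<[M]_j$. By (10),
$$\mathbb E[N]\le\sum_{h=1}^{\Delta/\rho}\frac{n^{\pi-u_1+o(1)}}{h\rho}=n^{q+\pi-u_1+o(1)}.$$
Let $\Lambda=\lceil n^{q+\pi-u_1+\delta}\rceil$; the exponent is positive because $u_1<q$. List the $\Lambda$ smallest elements of $A(Z)$ that are at least $[M]_i$, or all of them if there are fewer. This list is a function of $(Z,[M]_i)$. By (9) and Markov's inequality for $N$, it contains $[M]_j$ with probability $1-o(1)$.

Write $\mathsf H$ for Shannon entropy. Conditioning on whether the list contains $[M]_j$, as in Fano's inequality, gives
$$\mathsf H([M]_j\mid Z,[M]_i)\le1+\log\Lambda+o(1)\,j .$$
For large $n$ we have $i\ge1$, so $\mathsf H([M]_j\mid[M]_i)=j-i$. The left side of (7) equals $I([M]_j;Z\mid[M]_i)$, which is therefore at least
$$(q-p)m-(q+\pi-u_1+\delta)m-o(m)=(u_1-p-\pi-\delta-o(1))\,m .$$
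As $\delta\to0$ we have $u_1\to\varphi(p,q)$, which proves (7). ∎
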